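# Sandwiched Rényi relative entropies of order above one are limits of single-copy hypothesis tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwiched Rényi relative entropy $\widetilde D_\alpha$ underlies many converse bounds for secret-key distillation, and its standard operational meaning involves asymptotically many copies. We show that, for every $\alpha>1$, it is also the limit of a binary test on one copy. Let the hypotheses $\rho$ and $\sigma$ be accompanied by suitable fixed reference states, the first of which is pure. As the prior odds against $\rho$ grow, the factor by which the copy improves the optimal advantage tends to $2^{(\alpha-1)\widetilde D_\alpha(\rho\Vert\sigma)}$. Apart from the constant one, no other finite limit law is possible with a pure reference. If $\rho\le\kappa\sigma$, then an explicit reference of dimension $O(\alpha\log^2(2\alpha\kappa/\delta))$ attains relative error $\delta$, whatever the dimension of the states. This order is optimal among pure references when $\kappa=1/\delta$. We obtain approximate semidefinite representations of size linear in the dimension and polylogarithmic in $\kappa/\delta$. They cover states and channels for every real $\alpha>1$. They also cover every $\alpha$-$z$ Rényi relative entropy that obeys data processing, for states whose nonzero eigenvalues are at least $1/\kappa$. As an application, the sandwiched unextendibility bounds on the one-way distillable key can be computed to any accuracy by semidefinite programming.

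## 1 Introduction

### 1.1 Motivation

Converse bounds in quantum cryptography are commonly stated in one of two ways. One-shot bounds use a binary hypothesis test. They are semidefinite programs, but they behave poorly under tensor products. Bounds for many copies use the sandwiched Rényi relative entropy [MLDS+13, WWY14], which is additive but involves nested matrix powers.

Singh and Wilde met this difficulty when bounding the one-way distillable key by unextendible entanglement [SW24a]. They derived a bound for every order $\alpha>1$, could evaluate it only as $\alpha\to\infty$, and asked for semidefinite representations at the other orders.

We show that the second kind of quantity is a limiting case of the first, once a fixed auxiliary system is included in the test. The auxiliary system depends neither on the states nor on their dimension.

### 1.2 Rényi relative entropies and hypothesis testing

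Mosonyi and Ogawa identified $\widetilde D_\alpha$, for $\alpha>1$, through the strong converse exponent of testing many copies [MO15]. On a single copy, Frenkel expressed the Umegaki relative entropy as an integral of binary tests [Fre23]. Hirche and Tomamichel defined Rényi relative entropies by the same kind of integral [HT24]. For $\alpha>1$, their quantity agrees with the sandwiched one in general only after regularization.

A positive combination of tests is one test with a *classical* auxiliary system. Our main result is that an auxiliary system in a *pure* state produces the sandwiched quantity itself. This is a quantum counterpart of Breiman's lemma [Bre65], by which multiplication with an independent random variable rescales a power-law tail by a moment of that variable.

### 1.3 Semidefinite programs for states and channels

The Petz–Rényi quantities at rational orders in $(0,2]$ have exact semidefinite representations [FS17], and the Umegaki relative entropy has rapidly converging approximations [FSP19]. In dimension $d$, both use blocks of size of order $d^2$. For the Umegaki case, variables of size $d$ suffice in the variational method of [BFF24]. They also suffice in methods based on Frenkel's formula [KS24, KW24], where the number of blocks grows as a power of the inverse accuracy.

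For the sandwiched family, [HSF25] gives self-concordant barriers for $\alpha\in[1/2,2]$, and [SHPW25] invokes them to compute key bounds in that range. The semidefinite programs of [FF21] reach $\widetilde D_\alpha$ only on many copies.

Our programs use one copy, apply at every real order $\alpha>1$, and have size $d$ times a squared logarithm. They are approximate. We do not treat the question of exact finite representations at rational orders [FS17, Problem 1]. At irrational orders no such representation exists, because the function is not semialgebraic.

### 1.4 Methods used in this work

The value of a binary test is the sum of the positive eigenvalues of a Hermitian operator. We count these eigenvalues by the Birman–Schwinger principle [Bir61, Sch61]. When the reference is pure, it enters the count through a single scalar function. Any approximation of a power by this function then yields an approximation of $\widetilde D_\alpha$ in every dimension.

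The case $\alpha=2$ gives some intuition. The binding energies of the matrix Schrödinger operator $-\sigma\,d^2/dx^2-2\rho\,\delta(x)$ are the squared eigenvalues of $\sigma^{-1/2}\rho$. Their sum is $2^{\widetilde D_2(\rho\Vert\sigma)}$.

### 1.5 Summary of results and organization of the paper

| Result | Assumptions | Reference |
|---|---|---|
| Limit law, uniform in the dimension for $\rho\le\kappa\sigma$ | Pure reference; finite limit on commuting qubit pairs | Theorem 1 |
| Reference of polylogarithmic dimension | $\alpha>1$, $\rho\le\kappa\sigma$ | Theorem 2 |
| Lower bound of the same order | Pure references, $\kappa=1/\delta$ | Proposition 2 |
| Programs for $\alpha$-$z$ relative entropies | Data-processing range; nonzero eigenvalues at least $1/\kappa$ | Theorem 3 |
| Programs for channels and convex sets | $\alpha>1$; some member of the set dominates a multiple of the channel | Theorem 4 |
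| Unextendible entanglement and key bounds | $\alpha>1$ | Corollary 1 |

*Table 1: The results of this paper.*

The paper is organized as follows:

- Section 2: Definitions and standard facts.
- Section 3: The counting formula and a comparison lemma.
- Section 4: The limit law.
- Section 5: Finite references and semidefinite programs for states.
- Section 6: Channels and the application to key distillation.

## 2 Notation and Preliminaries

### 2.1 Operators and hypothesis tests

All systems are finite-dimensional, except that the reference system $C$ may be separable. Powers of a positive semidefinite operator, including the zeroth, are taken on its support. The Schatten $q$-norm is $\Vert\cdot\Vert_q$.

For Hermitian $H$, let $H_+$ be its positive part, and let $n(H>c)$ be the number of its eigenvalues greater than $c$, counted with multiplicity. This count is monotone in $H$, and Weyl's inequality gives
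$$n(H+H'>c+c')\le n(H>c)+n(H'>c').\tag{1}$$
We also use
$$\operatorname{Tr}[H_+]=\max_{0\le M\le I}\operatorname{Tr}[MH]=\min\{\operatorname{Tr}[Z]:Z\ge0,\ Z\ge H\}.\tag{2}$$

The hockey-stick divergence is $E_\gamma(\rho\Vert\sigma):=\operatorname{Tr}[(\rho-\gamma\sigma)_+]$. If the prior odds are $\gamma:1$ in favor of $\sigma$, with $\gamma\ge1$, then the best test succeeds with probability $(\gamma+E_\gamma)/(1+\gamma)$. Thus $E_\gamma$ is proportional to the advantage over guessing without measuring.

### 2.2 Sandwiched Rényi relative entropy

For $\alpha\ge1$, set $p:=1-1/\alpha$. For positive semidefinite $\rho,\sigma$, define
$$\widetilde Q_\alpha(\rho\Vert\sigma):=\operatorname{Tr}\big[(\rho^{1/2}\sigma^{-p}\rho^{1/2})^\alpha\big]$$
if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $\widetilde Q_\alpha:=+\infty$ otherwise. For $\alpha>1$, let $\widetilde D_\alpha:=\frac1{\alpha-1}\log_2\widetilde Q_\alpha$.

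The function $\widetilde Q_\alpha$ is homogeneous of degree $\alpha$ in $\rho$ and of degree $1-\alpha$ in $\sigma$. It is non-increasing in $\sigma$ and is at least one on states [MLDS+13]. In particular, states with $\rho\le\kappa\sigma$ satisfy $1\le\widetilde Q_\alpha\le\kappa^{\alpha-1}$.

## 3 Hypothesis testing with a pure reference

**Definition 1.** A *pure reference* is a vector $|v\rangle$ together with a positive semidefinite trace-class operator $\Lambda$ on $C$. Neither needs to be normalized. Its *test value* and *response function* are
$$T(\rho\Vert\sigma):=\operatorname{Tr}\big[(\rho\otimes|v\rangle\langle v|-\sigma\otimes\Lambda)_+\big],\qquad r(x):=\langle v|(I+x\Lambda)^{-1}|v\rangle .$$

Up to normalization, $T$ is a hockey-stick divergence between product states. The function $r(x)$ is non-increasing, and $x\,r(x)$ is non-decreasing.

**Lemma 1 (Counting formula).** For all positive semidefinite $\rho$ and $\sigma$,
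$$T(\rho\Vert\sigma)=\int_0^\infty n(K_s>1)\,ds,\qquad K_s:=s^{-1}\rho^{1/2}\,r(\sigma/s)\,\rho^{1/2}.\tag{3}$$
The operator $K_s$ is non-increasing in $s$.

**Proof.** Let $H:=\rho\otimes|v\rangle\langle v|-\sigma\otimes\Lambda$, so that $T=\int_0^\infty n(H>s)\,ds$. Fix $s>0$, and put $W:=\rho^{1/2}\otimes|v\rangle$ and $M:=sI+\sigma\otimes\Lambda$. Then
$$H-sI=WW^\dagger-M=M^{1/2}\big(M^{-1/2}WW^\dagger M^{-1/2}-I\big)M^{1/2}.$$
The count $n(H>s)$ is the largest dimension of a subspace on which $H-sI$ is positive definite. This dimension is unchanged by congruence with the bounded invertible operator $M^{1/2}$. Hence
$$n(H>s)=n(M^{-1/2}WW^\dagger M^{-1/2}>1)=n(W^\dagger M^{-1}W>1),$$
where the last equality holds because the two operators have the same nonzero eigenvalues. Finally, $W^\dagger M^{-1}W=K_s$, and $M^{-1}$ decreases with $s$. ∎

For the scalars $\rho=1$ and $\sigma=y>0$, with $v\neq 0$, the number $K_s=\langle v|(s+y\Lambda)^{-1}|v\rangle$ is continuous and strictly decreasing in $s$. Lemma 1 therefore gives
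$$T(1\Vert y)=t>0\quad\Longleftrightarrow\quad r(y/t)=t,\ \ t>0.\tag{4}$$

If $r(x)$ were exactly $x^{-p}$, then $K_s$ would equal $s^{-1/\alpha}\rho^{1/2}\sigma^{-p}\rho^{1/2}$, and the integral in (3) would equal $\widetilde Q_\alpha$. The next lemma shows that this conclusion is stable, with no dependence on the dimension.

**Lemma 2 (Comparison).** Fix $\alpha\ge1$, $\kappa\ge1$, and $\theta\in(0,1/3)$. Suppose that
$$|r(x)-x^{-p}|\le\frac{\theta^3}{\kappa}\Big(x+\frac1x\Big)\qquad\forall x>0.\tag{5}$$
Let $\rho,\sigma\ge0$ have trace at most one and satisfy $\rho\le\kappa\sigma$. Then
$$(1+2\theta)^{-\alpha}\,\widetilde Q_\alpha(\rho\Vert\sigma)-\theta\ \le\ T(\rho\Vert\sigma)\ \le\ (1-2\theta)^{-\alpha}\,\widetilde Q_\alpha(\rho\Vert\sigma)+\theta.\tag{6}$$

**Proof.** Restrict to the support of $\sigma$. Put $X:=\rho^{1/2}\sigma^{-p}\rho^{1/2}$ and $Y:=\rho^{1/2}\sigma\rho^{1/2}$. Apply (5) to the eigenvalues of $\sigma/s$, and use $\rho^{1/2}\sigma^{-1}\rho^{1/2}\le\kappa I$. This gives
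$$\pm\big(K_s-s^{-1/\alpha}X\big)\le\frac{\theta^3}{\kappa}\big(s^{-2}Y+\rho^{1/2}\sigma^{-1}\rho^{1/2}\big)\le\theta^3s^{-2}Y+\theta I .$$
By (1),
$$n(K_s>1)\le n(s^{-1/\alpha}X>1-2\theta)+n(\theta^3s^{-2}Y>\theta),$$
$$n(s^{-1/\alpha}X>1+2\theta)\le n(K_s>1)+n(\theta^3s^{-2}Y>\theta).$$
Integrate both inequalities over $s$. Summing the contributions of the eigenvalues, we find for $c>0$ that
$$\int_0^\infty n(s^{-1/\alpha}X>c)\,ds=c^{-\alpha}\operatorname{Tr}[X^\alpha],\qquad\int_0^\infty n(\theta^3s^{-2}Y>\theta)\,ds=\theta\operatorname{Tr}[\sqrt Y].$$
Since $\operatorname{Tr}[\sqrt Y]=\Vert\sigma^{1/2}\rho^{1/2}\Vert_1\le1$, Lemma 1 yields (6). ∎

## 4 The limit law

**Theorem 1 (Single-copy limit law).** Let $\psi=|\psi\rangle\langle\psi|$ be a pure state and $\omega$ a state on $C$, such that $t(\gamma):=E_\gamma(\psi\Vert\omega)>0$ for all $\gamma>0$. Define
$$R_\gamma(\rho\Vert\sigma):=\frac{E_\gamma(\rho\otimes\psi\,\Vert\,\sigma\otimes\omega)}{E_\gamma(\psi\Vert\omega)} .$$
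Suppose that $R_\gamma$ has a finite limit as $\gamma\to\infty$ on each qubit pair $\rho=\operatorname{diag}(1,0)$, $\sigma=\operatorname{diag}(y,1-y)$, with $y\in(0,1]$. Then there exists $\alpha\ge1$ such that
$$\lim_{\gamma\to\infty}R_\gamma(\rho\Vert\sigma)=\widetilde Q_\alpha(\rho\Vert\sigma)\tag{7}$$
for all states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. For each $\kappa$, the convergence is uniform over all dimensions and all states with $\rho\le\kappa\sigma$.

Every $\alpha>1$ occurs. It is attained by
$$|\psi\rangle\propto\sum_{j\ge1}j^{\,1/\alpha-3/2}|j\rangle,\qquad\omega\propto\sum_{j\ge1}j^{-2}|j\rangle\langle j|.\tag{8}$$

**Proof.** *The exponent.* On the qubit pairs, $R_\gamma=t(y\gamma)/t(\gamma)$. Its limit is at least one, non-increasing in $y$, and multiplicative in $y$. It therefore equals $y^{1-\alpha}$ for some $\alpha\ge1$. Taking reciprocals extends this limit to all $y>0$.

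*The response function.* The ratio $R_\gamma$ is the test value of the pure reference $|v\rangle=|\psi\rangle/\sqrt{t(\gamma)}$, $\Lambda=\gamma\omega/t(\gamma)$. Let $r_\gamma$ be its response function. By (4),
$$r_\gamma\!\left(\frac{y\,t(\gamma)}{t(y\gamma)}\right)=\frac{t(y\gamma)}{t(\gamma)}\qquad\forall y>0.\tag{9}$$
The argument tends to $y^\alpha$, and the value tends to $y^{1-\alpha}=(y^\alpha)^{-p}$. Each $r_\gamma$ is monotone, so $r_\gamma(x)\to x^{-p}$, uniformly on compact subsets of $(0,\infty)$.

Now fix $b>1$, and consider $|r_\gamma(x)-x^{-p}|/(x+1/x)$ outside $[1/b,b]$. For $x\ge b$, it is at most $1/b$, because $r_\gamma(x)\le r_\gamma(1)=1$. For $x\le1/b$, monotonicity of $x\,r_\gamma(x)$ bounds it by $\max\{r_\gamma(1/b)/b,\ b^{-1/\alpha}\}$, which tends to $b^{-1/\alpha}$. Since $b$ is arbitrary,
$$\sup_{x>0}\frac{|r_\gamma(x)-x^{-p}|}{x+1/x}\longrightarrow0 .$$
For every $\kappa$ and $\theta$, condition (5) thus holds for all large $\gamma$. Lemma 2 and the bound $\widetilde Q_\alpha\le\kappa^{\alpha-1}$ prove (7) and its uniformity.

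*The example.* In (8), write $\langle j|\omega|j\rangle=cj^{-2}$ and $|\langle j|\psi\rangle|^2=c'j^{-1-2p}$. For $u>0$,
$$G(u):=\langle\psi|(u+\omega)^{-1}|\psi\rangle=c'u^{-1/\alpha}\cdot\sqrt u\sum_{j\ge1}f(j\sqrt u),\qquad f(w):=\frac{w^{1-2p}}{w^2+c}.$$
Since $0<p<1$, the function $f$ is integrable and has at most two intervals of monotonicity. The Riemann sums therefore converge, and $G(u)\sim c''u^{-1/\alpha}$ as $u\to0$, with $c''>0$. By (4), $t(\gamma)$ is positive and solves $G(t(\gamma)/\gamma)=\gamma$. Hence $t(\gamma)\sim(c'')^\alpha\gamma^{1-\alpha}$, and the hypothesis holds with the prescribed $\alpha$. ∎

**Remark 1.** For $\alpha>1$, equation (7) also holds when the support condition fails. The numerator of $R_\gamma$ is then at least $\operatorname{Tr}[\rho(I-\sigma^0)]>0$, while the denominator tends to zero.

**Remark 2.** By (2), each $R_\gamma$ is jointly convex and obeys data processing under channels. Theorem 1 transfers both properties to $\widetilde Q_\alpha$, recovering results of [FL13, Bei13] for $\alpha>1$.

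When $\alpha=1$, the limit in (7) is the constant one. The first correction then gives the Umegaki or a Petz–Rényi relative entropy.

**Proposition 1.** In the setting of Theorem 1, suppose that $\alpha=1$ and that $t$ is strictly decreasing. Suppose also that $\frac{t(y\gamma)-t(\gamma)}{t(\gamma/2)-t(\gamma)}$ has a finite limit for every $y>0$. Then there exists $\nu\in[0,1]$ such that, for all states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,
$$\lim_{\gamma\to\infty}\frac{E_\gamma(\rho\otimes\psi\Vert\sigma\otimes\omega)-t(\gamma)}{t(\gamma/2)-t(\gamma)}=\frac{\operatorname{Tr}[\rho^{1+\nu}\sigma^{-\nu}]-1}{2^\nu-1}.$$
For $\nu=0$, the right-hand side means $\operatorname{Tr}[\rho(\log_2\rho-\log_2\sigma)]$.

**Proof.** See Appendix A. ∎

## 5 Semidefinite programs for states

### 5.1 A reference of polylogarithmic dimension

Lemma 2 reduces the design of a finite reference to rational approximation of $x^{-p}$. We use the trapezoidal rule on a logarithmic grid, a standard device for fractional powers (see, for example, [BP15]).

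**Lemma 3.** Fix $\alpha>1$ and $L\ge3$. Put $h:=2\pi^2/L$, $m:=\lceil\alpha L/h\rceil$, and $c:=\sin(\pi p)/\pi$. On the space with orthonormal basis $|{-m}\rangle,\dots,|m\rangle,|*\rangle$, define
$$\Lambda:=\sum_{|j|\le m}e^{jh}|j\rangle\langle j|,\qquad|v\rangle:=\sqrt{ch}\,\Bigg(\sum_{|j|\le m}e^{pjh/2}|j\rangle+\sqrt{\frac{e^{-pmh}}{e^{ph}-1}}\;|*\rangle\Bigg).\tag{10}$$
This reference has dimension $N\le\alpha L^2/\pi^2+4$, and $|r(x)-x^{-p}|\le6e^{-L}(x+1/x)$ for all $x>0$.

**Proof.** See Appendix B. ∎

**Theorem 2 (Finite reference).** Fix $\alpha>1$, $\kappa\ge1$, and $\delta\in(0,1)$. Take the reference (10) with $L=\ln(750\,\alpha^3\kappa/\delta^3)$. For all states $\rho\le\kappa\sigma$, in every dimension $d$,
$$(1-\delta)\,\widetilde Q_\alpha(\rho\Vert\sigma)\le T(\rho\Vert\sigma)\le(1+\delta)\,\widetilde Q_\alpha(\rho\Vert\sigma).\tag{11}$$
Here
$$T(\rho\Vert\sigma)=\min\big\{\operatorname{Tr}[Z]:\ Z\ge0,\ Z\ge\rho\otimes|v\rangle\langle v|-\sigma\otimes\Lambda\big\}.\tag{12}$$
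The two constraints are jointly linear in $(\rho,\sigma,Z)$ and have size $Nd=O(d\,\alpha\log^2(2\alpha\kappa/\delta))$.

**Proof.** Set $\theta:=\delta/(5\alpha)$. Then $6e^{-L}=\theta^3/\kappa$, so Lemmas 2 and 3 apply. Since $\widetilde Q_\alpha\ge1$, Bernoulli's inequality gives
$$1-2\alpha\theta-\theta\le\frac{T}{\widetilde Q_\alpha}\le\frac1{1-2\alpha\theta}+\theta .$$
The left-hand side is at least $1-\delta$. The right-hand side is at most $1+\frac23\delta+\frac15\delta\le1+\delta$. Equation (12) follows from (2). ∎

For $\kappa=1/\delta$, the squared logarithm cannot be improved with a pure reference.

**Proposition 2.** Fix $\alpha>1$. Suppose that a pure reference of dimension $N$ satisfies (11) for all commuting qubit states with $\rho\le\sigma/\delta$. Then, as $\delta\to0$,
$$N\ge(1-o(1))\,\frac{\alpha}{4\pi^2}\ln^2\frac1\delta .$$

**Proof.** See Appendix C. ∎

### 5.2 The $\alpha$-$z$ Rényi relative entropies

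The $\alpha$-$z$ Rényi relative entropy [AD15] is
$$D_{\alpha,z}(\rho\Vert\sigma):=\frac{2z}{\alpha-1}\log_2\big\Vert\rho^{\alpha/2z}\sigma^{(1-\alpha)/2z}\big\Vert_{2z},$$
with the value $+\infty$ if $\alpha>1$ and $\operatorname{supp}\rho\not\subseteq\operatorname{supp}\sigma$. For $\alpha\ne1$, it obeys data processing exactly in the following range [Zha20]:
$$0<\alpha<1,\ \ z\ge\max\{\alpha,1-\alpha\},\qquad\text{or}\qquad\alpha>1,\ \ \max\{\alpha/2,\alpha-1\}\le z\le\alpha.\tag{13}$$
This includes the sandwiched relative entropies of orders in $[1/2,1)$.

We first reduce the whole family to the sandwiched quantities of order above one. For a state $\sigma$ and $q\in[0,1]$, define
$$\mathcal B_q(\sigma):=\{\sigma^{q/2}X\sigma^{q/2}:\ X\ge0,\ \Vert X\Vert_{1/(1-q)}\le1\}.$$
For $q\in(0,1)$, this is the set of $\tau\ge0$ with $\widetilde Q_\beta(\tau\Vert\sigma)\le1$, where $\beta=1/(1-q)$. Like the variational formulas of [FL13, Zha20], the reduction rests on Hölder's inequality.

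**Lemma 4.** Let $(\alpha,z)$ satisfy (13). Set $q_1:=\alpha/z$ if $\alpha<1$, and $q_1:=2-\alpha/z$ if $\alpha>1$. Set $q_2:=|\alpha-1|/z$. For states $\rho,\sigma$, let $\mathcal Y$ be the set of matrices $Y$ such that
$$\begin{pmatrix}\tau_1&Y\\Y^\dagger&\tau_2\end{pmatrix}\ge0\quad\text{for some }\tau_1\in\mathcal B_{q_1}(\rho),\ \tau_2\in\mathcal B_{q_2}(\sigma).\tag{14}$$
Then $S:=2^{-\frac{|\alpha-1|}{2z}D_{\alpha,z}(\rho\Vert\sigma)}$ is given by
$$S=\max\{\operatorname{Re}\operatorname{Tr}[Y]:Y\in\mathcal Y\}\ \text{ if }\alpha<1,\qquad S=\max\{s\ge0:s\rho\in\mathcal Y\}\ \text{ if }\alpha>1.\tag{15}$$

**Proof.** Condition (13) ensures that $q_1,q_2\in[0,1]$. Define $k\in[1,\infty]$ by $1/k=1-(q_1+q_2)/2$.

Write $\tau_1=\rho^{q_1/2}X_1\rho^{q_1/2}$ and $\tau_2=\sigma^{q_2/2}X_2\sigma^{q_2/2}$. The block matrix in (14) is positive semidefinite exactly when $Y=\rho^{q_1/2}G\sigma^{q_2/2}$ with $G=X_1^{1/2}UX_2^{1/2}$ for some contraction $U$. Hölder's inequality gives $\Vert G\Vert_k\le1$.

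Conversely, every $G$ with $\Vert G\Vert_k\le1$ has this form. For $k<\infty$, use the polar decomposition $G=U|G|$, with $X_1=|G^\dagger|^{k(1-q_1)}$ and $X_2=|G|^{k(1-q_2)}$. For $k=\infty$, take $X_1=X_2=I$. Therefore
$$\mathcal Y=\{\rho^{q_1/2}G\sigma^{q_2/2}:\Vert G\Vert_k\le1\}.$$

If $\alpha<1$, then $k$ is conjugate to $2z$, and (15) is the duality of Schatten norms.

If $\alpha>1$, then $k=2z$. For $s>0$, the equation $s\rho=\rho^{q_1/2}G\sigma^{q_2/2}$ is solvable exactly when $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. In that case it says that $\rho^0G\sigma^0=s\rho^{\alpha/2z}\sigma^{(1-\alpha)/2z}$. The least norm of a solution is thus $s/S$, which proves (15). ∎

**Theorem 3 (Programs for the $\alpha$-$z$ family).** Let $(\alpha,z)$ satisfy (13), and fix $\kappa\ge1$ and $\delta\in(0,1)$. There is an explicit semidefinite program whose constraints are jointly affine in its variables and in the $d$-dimensional states $\rho,\sigma$. It has a bounded number of blocks, each of size $O_{\alpha,z}(d\log^2(2\kappa/\delta))$. With $S$ as in Lemma 4, its value $\widehat S$ satisfies:

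1. $\widehat S\le(1+\delta)S$ for all states $\rho,\sigma$;
2. $\widehat S\ge(1-\delta)S$ if all nonzero eigenvalues of $\rho$ and $\sigma$ are at least $1/\kappa$.

**Proof.** Put $\theta:=\delta/4$. For $q\in(0,1)$, let $T$ be the test value of the reference (10) of order $\beta=1/(1-q)$, with $L=\ln(6\kappa/\theta^3)$. Define
$$\widehat{\mathcal B}_q(\sigma):=\{\tau\ge0:\ \operatorname{Tr}[\tau]\le1,\ \tau\le\kappa\sigma,\ T(\tau\Vert\sigma)\le1\}.$$
For $q=0$, omit the last constraint. For $q=1$, use $\{\tau:0\le\tau\le\sigma\}$. By (12), these sets have semidefinite descriptions of the stated size.

We claim that $\widehat{\mathcal B}_q(\sigma)\subseteq(1+\delta)\mathcal B_q(\sigma)$ always, and that $(1-\delta)\mathcal B_q(\sigma)\subseteq\widehat{\mathcal B}_q(\sigma)$ under the eigenvalue assumption.

The first inclusion is immediate for $q\in\{0,1\}$. For other $q$, Lemma 2 shows that every $\tau\in\widehat{\mathcal B}_q(\sigma)$ satisfies
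$$\widetilde Q_\beta(\tau\Vert\sigma)^{1/\beta}\le(1+\theta)(1+2\theta)\le1+\delta .$$

For the second inclusion, let $\tau\in\mathcal B_q(\sigma)$. Hölder's inequality gives $\operatorname{Tr}[\tau]\le1$, and hence $\tau\le\sigma^0\le\kappa\sigma$. This settles $q\in\{0,1\}$. For other $q$, we have $1-\delta\le(1-\theta)(1-2\theta)$, so Lemma 2 gives
$$T((1-\delta)\tau\Vert\sigma)\le(1-\theta)^\beta+\theta\le1 .$$

Define $\widehat S$ by (14) and (15), with each $\mathcal B$ replaced by $\widehat{\mathcal B}$. Scaling both sets in (14) by a common factor scales $\mathcal Y$, and hence the optimal value, by that factor. The two inclusions give the two assertions. ∎

## 6 Channels and limits on secret-key distillation

### 6.1 Semidefinite programs for channels

Let $\Gamma^{\mathcal N}_{RB}$ be the unnormalized Choi operator of a channel $\mathcal N_{A\to B}$. The quantity $\widetilde Q_\alpha(\mathcal N\Vert\mathcal M)$ is the supremum of $\widetilde Q_\alpha(\mathcal N(\phi)\Vert\mathcal M(\phi))$ over pure states $\phi_{RA}$ with $R\cong A$. States are included as channels with a trivial input.

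**Theorem 4 (Programs for channels).** Fix $\alpha>1$ and $\delta\in(0,1)$. Let $\mathcal N_{A\to B}$ be a channel, and let $\mathcal F$ be a convex set of channels containing some $\mathcal M_0$ with $\Gamma^{\mathcal N}\le\kappa_0\Gamma^{\mathcal M_0}$. Take the reference of Theorem 2 with $\kappa:=2\alpha\kappa_0/\delta$, and define
$$V:=\inf\left\{\mu:\ \begin{array}{l}\mathcal M\in\mathcal F,\quad\Gamma^{\mathcal N}\le\kappa\Gamma^{\mathcal M},\quad Z_{RBC}\ge0,\\ Z_{RBC}\ge\Gamma^{\mathcal N}\otimes|v\rangle\langle v|-\Gamma^{\mathcal M}\otimes\Lambda,\\ \operatorname{Tr}_{BC}[Z_{RBC}]\le\mu I_R\end{array}\right\}.\tag{16}$$
Then $Q^*:=\inf_{\mathcal M\in\mathcal F}\widetilde Q_\alpha(\mathcal N\Vert\mathcal M)$ satisfies
$$(1-\delta)Q^*\le V\le(1+3\delta)Q^* .$$
If $\mathcal F$ is described by semidefinite constraints, then (16) is a semidefinite program.

**Proof.** Fix $\mathcal M\in\mathcal F$ with $\Gamma^{\mathcal N}\le\kappa\Gamma^{\mathcal M}$, and put $J:=\Gamma^{\mathcal N}\otimes|v\rangle\langle v|-\Gamma^{\mathcal M}\otimes\Lambda$. We argue as for the diamond norm [Wat09]. A pure input with marginal $\phi_R$ gives
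$$T(\mathcal N(\phi)\Vert\mathcal M(\phi))=\operatorname{Tr}\big[(\phi_R^{1/2}J\phi_R^{1/2})_+\big]=\max\{\operatorname{Tr}[\Omega J]:0\le\Omega\le\phi_R\otimes I_{BC}\}.$$
Maximizing also over states $\phi_R$ is a semidefinite program. Its dual is the minimization over $(\mu,Z)$ in (16), and both programs are strictly feasible.

Every input satisfies $\mathcal N(\phi)\le\kappa\mathcal M(\phi)$. By Theorem 2, the common optimal value lies between $(1-\delta)\widetilde Q_\alpha(\mathcal N\Vert\mathcal M)$ and $(1+\delta)\widetilde Q_\alpha(\mathcal N\Vert\mathcal M)$. This proves the lower bound on $V$.

For the upper bound, take any $\mathcal M\in\mathcal F$. Set $\lambda:=\delta/(2\alpha)$ and $\mathcal M':=(1-\lambda)\mathcal M+\lambda\mathcal M_0$. Then $\Gamma^{\mathcal N}\le\kappa\Gamma^{\mathcal M'}$. Monotonicity and homogeneity in the second argument give
$$\widetilde Q_\alpha(\mathcal N\Vert\mathcal M')\le(1-\lambda)^{1-\alpha}\,\widetilde Q_\alpha(\mathcal N\Vert\mathcal M)\le(1+\delta)\,\widetilde Q_\alpha(\mathcal N\Vert\mathcal M).$$
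Hence $V\le(1+\delta)^2Q^*\le(1+3\delta)Q^*$. ∎

### 6.2 Unextendible entanglement

For a state $\rho_{AB}$, let $\mathcal F(\rho)$ consist of the $AE$ marginals of its extensions to $ABE$, where $E\cong B$. For a channel $\mathcal N_{A\to B}$, let $\mathcal F(\mathcal N)$ consist of the $E$ marginals of channels $A\to BE$ whose $B$ marginal is $\mathcal N$. Both sets are described by semidefinite constraints. The $\alpha$-sandwiched unextendible entanglement $\widetilde E^u_\alpha$ is half the infimum of $\widetilde D_\alpha$ over the corresponding set [WWW24, SW24b].

Let $K^{\varepsilon,\to}_D$ be the number of secret bits that one-way LOCC can distill with infidelity at most $\varepsilon\in(0,1)$. Singh and Wilde proved [SW24a, Section 5.2] that, for every $\alpha>1$,
$$K^{\varepsilon,\to}_D(\rho^{\otimes n})\le-\log_2\!\Big(2^{-n\widetilde E^u_\alpha(\rho)}(1-\varepsilon)^{\frac{\alpha}{2(\alpha-1)}}-\sqrt\varepsilon\Big)\tag{17}$$
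whenever the argument of the logarithm is positive.

**Corollary 1.** Fix $\alpha>1$ and $\delta\in(0,1/2]$. For an arbitrary state $\rho_{AB}$ or channel $\mathcal N_{A\to B}$, let $V$ be the value of (16) for $\mathcal F(\rho)$ or $\mathcal F(\mathcal N)$, with $\kappa_0=d_B^2$. Then $U:=\frac1{2(\alpha-1)}\log_2\frac{V}{1-\delta}$ satisfies
$$\widetilde E^u_\alpha\le U\le\widetilde E^u_\alpha+\frac{4\delta}{\alpha-1}.$$
Apart from the extension, which has size $d_Ad_B^2$, the blocks have size $O(d_Ad_B\,\alpha\log^2(2\alpha d_B/\delta))$. For states, (17) remains valid with $U$ in place of $\widetilde E^u_\alpha(\rho)$, whenever the resulting argument of the logarithm is positive.

**Proof.** Twirling $B$ over the $d_B^2$ Heisenberg–Weyl operators shows that $X_{RB}\le d_B^2\,X_R\otimes I_B/d_B$ for every $X_{RB}\ge0$. The state $\rho_A\otimes I_B/d_B$ lies in $\mathcal F(\rho)$, and the completely depolarizing channel lies in $\mathcal F(\mathcal N)$. Theorem 4 therefore applies. The bounds on $U$ follow from $\log_2\frac{1+3\delta}{1-\delta}\le8\delta$. The last statement holds because the right-hand side of (17) increases with $\widetilde E^u_\alpha(\rho)$. ∎

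An error in $\widetilde E^u_\alpha$ is multiplied by $n$ in (17), so a long block requires accuracy of order $1/n$. For fixed $\alpha$ and fixed dimensions, Corollary 1 provides this accuracy with a program of size $O(\log^2n)$.

## 7 Conclusion

We showed that the sandwiched Rényi relative entropies of order above one are precisely the nontrivial finite limits of the advantage ratio in a single-copy test with a pure reference. For states with $\rho\le\kappa\sigma$, a reference of polylogarithmic dimension already gives high accuracy. This led to approximate semidefinite representations of linear size, and to a way of evaluating the sandwiched unextendibility bounds at every order $\alpha>1$.

Several questions remain. Proposition 2 concerns pure references only, and mixed references might be smaller. The limit laws of mixed references have not been classified here. Finally, since the estimates do not depend on the dimension, it is natural to seek a version for von Neumann algebras, with a view to device-independent security proofs.

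## A Proof of Proposition 1

Let $g(y)$ be the limit in the hypothesis, so that $g(1)=0$ and $g(1/2)=1$. We use the following result [dHF06, Theorem B.2.1]. If $t$ is measurable, $a$ is positive, and $(t(y\gamma)-t(\gamma))/a(\gamma)$ converges for all $y>0$ to a nonconstant function, then that function is a multiple of $y^{-\nu}-1$ for some real $\nu\ne0$, or of $\log y$. Consequently,
$$g(y)=\frac{y^{-\nu}-1}{2^\nu-1},$$
which is read as $-\log_2y$ when $\nu=0$.

Put $\epsilon_\gamma:=t(\gamma/2)/t(\gamma)-1$. This is positive and tends to zero because $\alpha=1$. The argument of $r_\gamma$ in (9) tends to $y$, so monotonicity gives
$$\frac{r_\gamma(x)-1}{\epsilon_\gamma}\longrightarrow g(x),$$
uniformly on compact subsets of $(0,\infty)$.

The differences $t(2^j)-t(2^{j+1})$ are summable, and their successive ratios tend to $2^{-\nu}$. Hence $\nu\ge0$. Each $-r_\gamma$ is operator monotone, so $-g$ is too. Hence $\nu\le1$.

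Restrict to the support of $\sigma$. For $i\le\operatorname{rank}\rho$, let $a_i$ be the $i$th largest eigenvalue of $\rho$, and let $\mu_i(s)$ be that of $\rho^{1/2}r_\gamma(\sigma/s)\rho^{1/2}$. By Lemma 1, the set $\{s>0:\mu_i(s)>s\}$ is an interval $(0,s_i)$, and $R_\gamma=\sum_is_i$.

For fixed real $c$ and $s=a_i+c\,\epsilon_\gamma$, we have
$$\rho^{1/2}r_\gamma(\sigma/s)\rho^{1/2}=\rho+\epsilon_\gamma\,\rho^{1/2}g(\sigma/a_i)\rho^{1/2}+o(\epsilon_\gamma).$$
First-order perturbation theory gives $\mu_i(s)=a_i+m_i\epsilon_\gamma+o(\epsilon_\gamma)$. Here the numbers $m_i$ with $a_i=a$ are the eigenvalues of $aP_ag(\sigma/a)P_a$ on the range of the spectral projection $P_a$ of $\rho$.

Choosing $c$ on either side of $m_i$ shows that $s_i=a_i+m_i\epsilon_\gamma+o(\epsilon_\gamma)$. Therefore
$$\frac{R_\gamma(\rho\Vert\sigma)-1}{\epsilon_\gamma}\longrightarrow\sum_{a>0}a\operatorname{Tr}[P_a\,g(\sigma/a)].$$
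Substituting the form of $g$ gives the stated limit. ∎

## B Proof of Lemma 3

Fix $x>0$, and let $f(u):=e^{pu}/(1+xe^u)$. The beta integral gives
$$\int_{-\infty}^\infty f(u)e^{i\xi u}\,du=\frac{\pi x^{-p-i\xi}}{\sin(\pi p+i\pi\xi)} .$$
Both $f$ and this transform decay exponentially. Poisson summation, with $2\pi/h=L/\pi$, yields
$$ch\sum_{j\in\mathbb Z}f(jh)=x^{-p}\sum_{k\in\mathbb Z}\frac{\sin(\pi p)\,x^{-ikL/\pi}}{\sin(\pi p+ikL)} .$$
The term $k=0$ contributes $x^{-p}$. Since $|\sin(\pi p+ikL)|\ge\sinh(|k|L)$ and $L\ge3$, the other terms contribute at most
$$2x^{-p}\sum_{k\ge1}\frac1{\sinh(kL)}\le5e^{-L}x^{-p}\le5e^{-L}\Big(x+\frac1x\Big)$$
in absolute value.

The response function of (10) differs from $ch\sum_jf(jh)$ in two ways. First, the terms with $j>m$ are omitted. Using $c=\sin(\pi/\alpha)/\pi\le1/\alpha$ and $mh\ge\alpha L$, their sum is at most
$$\frac cx\int_{mh}^\infty e^{-u/\alpha}\,du\le\frac{e^{-L}}x .$$
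Second, for $j<-m$ the term $f(jh)$ is replaced by $e^{pjh}$. These replacements add up to the weight on $|*\rangle$. The resulting change is at most
$$chx\sum_{j<-m}e^{(1+p)jh}\le x\int_{-\infty}^{-mh}e^u\,du\le xe^{-L}.$$
Adding the three errors proves the estimate. The dimension is $2m+2\le\alpha L^2/\pi^2+4$. ∎

## C Proof of Proposition 2

Let $\delta\le1/2$. Take $\rho=\operatorname{diag}(1,0)$ and $\sigma=\operatorname{diag}(y,1-y)$, with $y\in[\delta,1]$. Then $T(\rho\Vert\sigma)=T(1\Vert y)$, and (11) gives
$$T(1\Vert y)=(1+\zeta)y^{1-\alpha},\qquad|\zeta|\le\delta .$$
Put $x(y):=y/T(1\Vert y)=y^\alpha/(1+\zeta)$ and $F(x):=x\,r(x)$. By (4), $F(x(y))=y$. Hence
$$\big|F(x(y))-x(y)^{1/\alpha}\big|=y\,\big|1-(1+\zeta)^{-1/\alpha}\big|\le2\delta .$$

The function $x(y)$ is continuous, and $x(1)\ge1/2$. On $[0,x(\delta)]$, both $F(x)$ and $x^{1/\alpha}$ are non-decreasing and lie in $[0,2\delta]$. It follows that $|F(x)-x^{1/\alpha}|\le2\delta$ on all of $[0,1/2]$.

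Thus $2^{1/\alpha}F(x/2)$ approximates $x^{1/\alpha}$ on $[0,1]$ within $4\delta$. It is a rational function whose numerator and denominator have degree at most $N$. By Stahl's theorem [Sta03], the least possible error of such an approximation is asymptotic to
$$4^{1+1/\alpha}\sin(\pi/\alpha)\,e^{-2\pi\sqrt{N/\alpha}}$$
as $N\to\infty$. This error is positive for every fixed $N$, so $N\to\infty$ as $\delta\to0$. Taking logarithms gives the stated bound. ∎
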